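# Sharing a Label Budget: How Much Better Is Average-$K$ Than Top-$K$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A top-$K$ classifier gives $K$ labels to each input, whereas an average-$K$ classifier may move labels from one input to another. Lorieul, Joly and Shasha showed that the resulting reduction in error, the adaptive gain $\Delta_K$, is at least the total straddle strength $D_K$, a measure of how much the ambiguity of two random inputs differs. We determine the exact relation between these two quantities. The gain is at most $1/4$, and
$$\tfrac12\Delta_K\big(1-\sqrt{1-4\Delta_K}\big)\le D_K\le \Delta_K-2\Delta_K^2 .$$
Every pair of values allowed by these inequalities is a limit of pairs that occur. In particular $\Delta_K\le\sqrt{D_K}$, for any number of classes. We also identify $D_K$ as the gain obtained when two inputs share their labels. When $n$ inputs share, we prove that the worst-case shortfall from $\Delta_K$ is $\sqrt{\Delta_K/(2\pi n)}+O(1/n)$, uniformly in all parameters. This yields a regret bound for the average-$K$ algorithm on a finite test set that does not depend on the number of classes.

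## 1 Introduction

Suppose that a laboratory can afford to check $K$ candidate diagnoses per patient. It may check exactly $K$ for everyone. It may also check fewer for some patients and spend the savings on those for whom an extra test is most likely to succeed. The first policy is *top-$K$ classification* and the second is *average-$K$ classification*. With known probabilities the second policy cannot do worse, but it is harder to organize, so one would like to know what it is worth.

Lorieul, Joly and Shasha (2021) gave half of the answer. They introduced the *straddle strength*, which compares the labels just outside the top $K$ of one input with those just inside the top $K$ of another, and proved that a large straddle strength forces a large gain. Their bound does not say whether a small straddle strength forces a small gain. This is a real concern with many classes, because one very ambiguous input can use the labels saved on thousands of others, and a comparison of two inputs sees little of that.

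In this paper, we prove the converse, strengthen the lower bound, and show that the two resulting inequalities are the best possible. We then consider a laboratory that must balance its budget over each batch of $n$ patients, and compute how much of the gain it can lose.

We begin with the setting and two families of examples. The next two sections treat pairs of inputs and general batches. The last result concerns estimated probabilities.

## 2 Related Work

Three lines of work are relevant. Throughout, $C$ denotes the number of classes.

*Set-valued classification* by thresholding conditional probabilities goes back at least to Ha (1997); see Chzhen, Denis, Hebiri and Lorieul (2021) for an overview. Denis and Hebiri (2017) derived the optimal classifier under a constraint on the average size. Chzhen, Denis and Hebiri (2021) proved that top-$K$ rules are inconsistent for this problem, with excess risk at least $(K-1)/(4C)$ on a class of smooth distributions. The closest work to ours is that of Lorieul et al. (2021, Sections 5 and 6), who characterized the distributions with zero gain and proved $\Delta_K\ge D_K$. They observed that this bound can be far from tight.

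*Surrogate losses* have received more attention since then. Lorieul et al. (2021, Section 7) proved that strongly proper losses are consistent, and Bao and Takatsu (2024) showed that strict properness already gives non-vacuous regret bounds for probability estimation. Cortes et al. (2024) studied losses that penalize cardinality. Garcin et al. (2023) proposed an average-$K$ training method that shares a label budget within each mini-batch. These works concern how to learn a set-valued classifier, and leave aside the size of the gain.

In *stochastic resource allocation*, a budget imposed in expectation is called a fluid relaxation. Gaps of order $n^{-1/2}$ between fluid and finite problems are classical (Gallego and van Ryzin, 1994), and the constant $1/\sqrt{2\pi}$ appears in the correlation gap for unit demands (Yan, 2011). We borrow from this tradition the variance bound of Scarf (1958) and the use of a normal approximation. The added difficulty is that an input may demand up to $C$ labels, and the variance of its demand need not vanish with the gain.

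To our knowledge, then, no upper bound on the gain in terms of straddle strength was available, nor a sharp estimate of the part of the gain that a finite batch retains.

## 3 From Top-$K$ to Average-$K$ Through Finite Batches

This section recalls the two optimal classifiers, defines the batch rules that lie between them, and lists our contributions.

### 3.1 The Two Optimal Classifiers

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,C\}$, where the law $\mathbb P_X$ of $X$ has no atoms. Fix an integer $1\le K<C$. Write $\eta_k(X)=\mathbb P[Y=k\mid X]$, and let $\tilde\eta_1\ge\tilde\eta_2\ge\cdots$ be these probabilities in decreasing order, with $\tilde\eta_k=0$ for $k>C$. We usually omit the argument $X$. A prime on a function of $X$ denotes its value at an independent copy $X'$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

A set-valued classifier $S$ has error $\mathcal E(S)=\mathbb P[Y\notin S(X)]$. The optimal top-$K$ classifier $S_K^*$ returns the $K$ most probable labels. Let $\mathscr S_K^*$ minimize the error subject to $\mathbb E|S(X)|\le K$. It can be chosen with mean size exactly $K$ and so that, for some threshold $\lambda\ge0$, it contains every label with $\eta_k>\lambda$ and no label with $\eta_k<\lambda$ (Denis and Hebiri, 2017; Lorieul et al., 2021, Section 3.3, for the case of ties). Put
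$$s=|\mathscr S_K^*(X)|,\qquad e=(s-K)^+,\qquad g=(K-s)^+,\qquad m=\mathbb Ee=\mathbb Eg .$$
Thus an input either receives $e$ extra labels or gives up $g$ labels. With $f(j)=\sum_{k\le j}\tilde\eta_k$, the *adaptive gain* is
$$\Delta_K=\mathcal E(S_K^*)-\mathcal E(\mathscr S_K^*)=\mathbb E[f(s)-f(K)]. \tag{1}$$
The *straddle strengths* of Lorieul et al. (2021), and their total, are
$$d_{K,k}=\mathbb E\big(\tilde\eta_{K+k}-\tilde\eta'_{K+1-k}\big)^+,\qquad D_K=\sum_{k=1}^K d_{K,k}.$$

We will work with the counts $N_t=|\{k:\eta_k>t\}|$, for $t\ge0$. They satisfy
$$tN_t\le1,\qquad \int_0^\infty N_t\,dt=1,\qquad f(j)=\int_0^\infty\min(N_t,j)\,dt. \tag{2}$$
Let $a_t=\mathbb E(N_t-K)^+$, $b_t=\mathbb E(K-N_t)^+$ and $\delta_t=\min(a_t,b_t)$. The threshold property gives
$$
\begin{aligned}
&N_t\ge s\ \text{ and }\ b_t\le m\le a_t&&\text{for }t<\lambda,\\
&N_t\le s\ \text{ and }\ a_t\le m\le b_t&&\text{for }t\ge\lambda .
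\end{aligned}\tag{3}
$$

### 3.2 Batch Classification

Draw $n$ independent examples $(X_i,Y_i)$ and allow $nK$ labels in total. Given the inputs, the best choice consists of the $nK$ pairs $(i,k)$ with the largest $\eta_k(X_i)$. Let $\mathcal E_n^*$ be the expected fraction of true labels that this rule misses. The *batch gain* is
$$\Delta_K^{(n)}=\mathcal E(S_K^*)-\mathcal E_n^* .$$
A bar over a random variable denotes the average of $n$ independent copies. Set $A_t=\mathbb E(\bar N_t-K)^+$ and $B_t=\mathbb E(K-\bar N_t)^+$.

**Proposition 1.** *We have*
$$\Delta_K=\int_0^\infty\delta_t\,dt,\qquad \Delta_K-\Delta_K^{(n)}=\int_0^\infty\min(A_t,B_t)\,dt,\qquad \Delta_K^{(2)}=D_K .$$

The first identity restates an expression used by Lorieul et al. (2021, Section 6.2). The third gives the straddle strength an operational meaning.

*Proof.* By (3), $\mathbb E\min(N_t,s)=\min(\mathbb EN_t,K)$. Also $\mathbb E\min(N_t,K)=\mathbb EN_t-a_t=K-b_t$. The difference of these two expectations is $\delta_t$, so (1) and (2) give the first identity.

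The sum of the $nK$ largest probabilities in the batch is $n\int_0^\infty\min(\bar N_t,K)\,dt$. The same computation with $\bar N_t$ therefore gives the second identity.

For the third, observe that
$$\min(N+N',2K)-\min(N,K)-\min(N',K)$$
equals $\min((N-K)^+,(K-N')^+)$ plus the same term with $N$ and $N'$ exchanged. Hence
$$\Delta_K^{(2)}=\sum_{k=1}^K\int_0^\infty\mathbb P[N_t\ge K+k,\ N'_t\le K-k]\,dt .$$
The event in this integral is $\{\tilde\eta'_{K+1-k}\le t<\tilde\eta_{K+k}\}$, so the $k$th term is $d_{K,k}$. ∎

### 3.3 Contributions

We answer three questions.

1. Which values can the gain take, given the total straddle strength? Theorem 2 determines the closure of the set of possible pairs $(\Delta_K,D_K)$.
2. How much of the gain can a batch of $n$ inputs lose? Theorem 7 gives the worst case up to $O(1/n)$.
3. When does average-$K$ still win if the probabilities are estimated and the batch is finite? Corollary 11 gives a sufficient condition that does not involve $C$.

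None of these results needs a margin or smoothness assumption, and ties are allowed.

## 4 Introductory Examples

Two families of distributions will supply the extremal cases. In both, the input space is divided into zones on which $\eta$ is uniform over some number of classes.

**Example 1.** Let $2K\le M<C$. With probability $w$, the vector $\eta$ is uniform on $M$ classes. Otherwise it is uniform on all $C$ classes. For $t\in[1/C,1/M)$, the count $N_t$ equals $M$ with probability $w$ and $0$ otherwise. For every other $t$ we have $\delta_t=0$. Writing $r=K/M$, we obtain
$$\Delta_K=\Big(1-\frac MC\Big)\min\{w(1-r),(1-w)r\},\qquad D_K=Kd_{K,1}=\Big(1-\frac MC\Big)w(1-w)r. \tag{4}$$
For $w=r$ and $C\to\infty$, the gain tends to $r(1-r)$, while $D_K$ tends only to $r^2(1-r)$. When $r$ is small, an input in the first zone needs many partners, and a single one helps little.

**Example 2.** Let $C>2K$ and $\kappa=1-2K/C$. The vector $\eta$ is uniform on $2K$, $C$ or $K$ classes, with respective probabilities $w_1$, $w_2$ and $1-w_1-w_2$. For $t\in[1/C,1/(2K))$ we have $N_t-K=K\varepsilon$, where $\varepsilon$ equals $1$, $-1$ or $0$ on the three zones. For every other $t$, the variable $N_t-K$ does not change sign. Therefore
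$$\Delta_K=\frac\kappa2\min(w_1,w_2),\qquad\text{and}\qquad \Delta_K-\Delta_K^{(n)}=\frac\kappa2\,\mathbb E(\bar\varepsilon)^+\quad\text{if }w_1=w_2. \tag{5}$$
When $w_1=w_2$, supply and demand for labels balance on average, but they need not balance within a batch.

## 5 What Does Straddle Strength Say About the Gain?

### 5.1 The Exact Range

For $0\le y\le1/4$, let
$$\varphi(y)=\tfrac12\,y\big(1-\sqrt{1-4y}\big).$$
Our main result is the following.

**Theorem 2 (Joint range of gain and straddle strength).** *For all $K<C$ and all distributions, $\Delta_K\le1/4$ and*
$$\varphi(\Delta_K)\le D_K\le\Delta_K-2\Delta_K^2 .$$
*Moreover, as $K$, $C$ and the distribution vary, the closure of the set of pairs $(\Delta_K,D_K)$ is exactly*
$$\{(y,d):\ 0\le y\le1/4,\ \ \varphi(y)\le d\le y-2y^2\}.$$

We discuss its consequences first and prove it in Section 5.3.

### 5.2 Discussion of Theorem 2: The Square Root Is Necessary

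Solving for the gain gives a simpler two-sided estimate.

**Corollary 3.** *We have $D_K\le1/8$ and*
$$\frac{1-\sqrt{1-8D_K}}4\le\Delta_K\le\sqrt{D_K}\le\sqrt{K\,d_{K,1}} .$$
*For each fixed $K$, neither upper bound can be multiplied by a constant smaller than $1$.*

*Proof.* Use Theorem 2, the inequality $\varphi(y)\ge y^2$, and the fact that $d_{K,k}$ is nonincreasing in $k$. For sharpness, take $w=r$ in (4), let $C\to\infty$, and then let $M\to\infty$. ∎

The lower bound expands as $D_K+2D_K^2+8D_K^3+\cdots$, so it improves on $\Delta_K\ge D_K$ whenever $D_K>0$. The upper bound makes the zero-gain criterion of Lorieul et al. (2021) quantitative. That criterion is equivalent to saying that top-$K$ is optimal exactly when $d_{K,1}=0$. We now know that top-$K$ is within $\epsilon$ of optimal whenever $d_{K,1}\le\epsilon^2/K$, for any number of classes.

One might hope to avoid the square root with a better statistic of two, or several, inputs. This is impossible.

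**Proposition 4.** *Fix $C>2K$ and $n$. Let $H=\mathbb E\,h(\eta(X_1),\dots,\eta(X_n))$ for a bounded measurable function $h$, and suppose that $H=0$ whenever $\Delta_K=0$. Then there are distributions along which $\Delta_K\downarrow0$ and $|H|=O(\Delta_K^2)$.*

*Proof.* In Example 2, $H$ is a polynomial in $(w_1,w_2)$. It vanishes when $w_1=0$ and when $w_2=0$, so it is divisible by $w_1w_2$. Take $w_1=w_2\downarrow0$ and use (5). ∎

The bound $1/4$ also has an exact counterpart for a fixed number of classes.

**Proposition 5.** *For fixed $K<C$, the largest possible gain is*
$$\max_{M\in\{K+1,\dots,C\}}\Big(1-\frac KM\Big)\max\Big\{\frac{K-1}{M-1},\ \frac KM-\frac KC\Big\}.$$

*Proof.* The difference $f(s)-f(K)$ is at most $1-K/s$ if $s>K$, at most $0$ if $1\le s\le K$, and at most $-K/C$ if $s=0$. Maximize the expectation of this bound over laws of $s$ with mean $K$. An extreme such law is either the point mass at $K$ or is supported on two values $j<K<M$. Among $j\ge1$, the choice $j=1$ is best and gives the first term. The choice $j=0$ gives the second.

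Both values are achieved by making $\eta$ uniform on $M$ classes where $M$ labels are predicted. Elsewhere, take a point mass if $j=1$, and the uniform vector on $C$ classes if $j=0$. ∎

### 5.3 Proof of Theorem 2

The two inequalities and the converse are proved separately.

*Proof that $\Delta_K\le1/4$ and $D_K\ge\varphi(\Delta_K)$.* If $m=0$, then $\Delta_K=0$ and there is nothing to prove. Assume $m>0$.

On $\{e>0\}$, let $\alpha$ be the mean of $\tilde\eta_{K+1},\dots,\tilde\eta_s$. Then $\lambda\le\alpha\le1/s$. On $\{g>0\}$, let $\beta$ be the mean of $\tilde\eta_{s+1},\dots,\tilde\eta_K$. Then $0\le\beta\le\lambda$. Put $z=\alpha-\mathbb E[g\beta]/m$ on $\{e>0\}$, and set each of these three variables to zero elsewhere. By (1),
$$\Delta_K=\mathbb E[e\alpha]-\mathbb E[g\beta]=\mathbb E[ez],\qquad 0\le sz\le1 .$$

Suppose that $e>0$ and $g'>0$, and let $j=\min(e,g')\le K$. The $j$ most probable labels received by $X$ have mean probability at least $\alpha$. The $j$ least probable labels given up by $X'$ have mean probability at most $\beta'$. Since $\alpha\ge\beta'$ and $j\ge g'\min(e,K)/K$,
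$$\sum_{k=1}^K(\tilde\eta_{K+k}-\tilde\eta'_{K+1-k})^+\ge j(\alpha-\beta')\ge\frac{g'\min(e,K)}K(\alpha-\beta').$$
Taking expectations and using independence gives
$$D_K\ge\frac mK\,\mathbb E[\min(e,K)\,z]. \tag{6}$$

On $\{e>0\}$, define $\theta=e/s$, so that $1-\theta=K/s$, and define the measure $d\nu=(s^2z/K)\,d\mathbb P_X$. Its mass is at most $\mathbb Es/K=1$. Direct substitution gives
$$\int\theta(1-\theta)\,d\nu=\Delta_K,\qquad\int\theta\,d\nu\le\frac mK,\qquad\int(1-\theta)\min(\theta,1-\theta)\,d\nu=\mathbb E[\min(e,K)\,z].$$
The first identity shows that $\Delta_K\le1/4$. Since $\varphi(\theta(1-\theta))=\theta(1-\theta)\min(\theta,1-\theta)$, inequality (6) and Cauchy–Schwarz give
$$\sqrt{D_K}\ge\int\sqrt{\varphi(\theta(1-\theta))}\,d\nu .$$
Finally,
$$\sqrt{\varphi(y)}=y\,\Big(\frac{1+\sqrt{1-4y}}2\Big)^{-1/2}$$
is a product of two nonnegative increasing convex functions. It is therefore convex, and it vanishes at $0$. Complete $\nu$ to a probability measure by an atom with $\theta=0$. Jensen's inequality then gives $\sqrt{D_K}\ge\sqrt{\varphi(\Delta_K)}$. ∎

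For the other inequality, equip $\Omega=\{1,\dots,K\}\times[0,\infty)$ with the product of counting measure and Lebesgue measure. Define
$$u(k,t)=\mathbb P[\tilde\eta_{K+k}>t],\qquad v(k,t)=\mathbb P[\tilde\eta_{K+1-k}\le t],$$
$$\omega(k,t)=1-u-v=\mathbb P[\tilde\eta_{K+k}\le t<\tilde\eta_{K+1-k}].$$
We have $a_t\ge\sum_ku(k,t)$ and $b_t=\sum_kv(k,t)$. Proposition 1 and its proof give
$$D_K=\int_\Omega uv,\qquad\Delta_K\ge\int_\Omega\min(u,v). \tag{7}$$
Let $t_0=1/(2K)$. Split $\Omega$ into $\Omega_-=\{t<t_0\}$, which has measure $1/2$, and $\Omega_+=\{t\ge t_0\}$. Because probabilities sum to one, any mass of $u$ on $\Omega_+$ forces mass of $\omega$ on $\Omega_-$, in the following strong sense.

**Lemma 6.** *For every $q\ge0$, we have $\int_{\Omega_+}\min(u,q)\le\int_{\Omega_-}\min(\omega/2,q)$.*

*Proof.* Let $\xi_k=(\tilde\eta_{K+k}-t_0)^+$ for $k\le K$. On the event $\{\xi_1>0\}$, put $h=\sum_{k\le K}(t_0-\tilde\eta_{K+k})^+$. Put $h=0$ elsewhere. On that event,
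$$1\ge\sum_{k\le2K}\tilde\eta_k\ge K(t_0+\xi_1)+Kt_0+\sum_k\xi_k-h .$$
Thus $h\ge K\xi_1+\sum_k\xi_k$, which implies both $K\xi_k\le h$ and $\sum_k\xi_k\le h/2$. For any $\tau\ge0$ we get $(\xi_k-\tau/K)^+\le\xi_k(1-\tau/h)^+$, and hence
$$\sum_k(\xi_k-\tau/K)^+\le\tfrac12(h-\tau)^+. \tag{8}$$
This is also true when $\xi_1=0$.

Now take $\tau$ to be the measure of $\Omega_0=\Omega_-\cap\{\omega>2q\}$. When $\xi_1>0$, the set of $(k,t)\in\Omega_-$ with $\tilde\eta_{K+k}\le t<\tilde\eta_{K+1-k}$ has measure $h$. At least $(h-\tau)^+$ of it lies outside $\Omega_0$. Consequently,
$$\int_{\Omega_-}\min(\omega/2,q)=q\tau+\frac12\int_{\Omega_-\setminus\Omega_0}\omega\ \ge\ q\tau+\frac12\mathbb E(h-\tau)^+ .$$
On the other hand, cutting $\Omega_+$ at $t=t_0+\tau/K$ gives
$$\int_{\Omega_+}\min(u,q)\le q\tau+\mathbb E\sum_k(\xi_k-\tau/K)^+ .$$
The lemma follows from (8). ∎

*Proof that $D_K\le\Delta_K-2\Delta_K^2$.* Put $p=2\Delta_K\in[0,1/2]$, and for $y\ge0$ let
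$$\psi(y)=p^2-\big((p-y)^+\big)^2=2\int_0^p\min(y,q)\,dq .$$
At a point of $\Omega$, let $y=\min(u,v)$. Then $\max(u,v)=1-\omega-y$, so
$$uv-(1-2p)\min(u,v)=y(2p-\omega-y).$$
We bound the right side in two ways. Maximizing over $y\ge0$ shows that it is at most $p^2-\psi(\omega/2)$. It is also at most $y(2p-y)\le\psi(y)\le\psi(u)$. Use the first bound on $\Omega_-$ and the second on $\Omega_+$. By (7) and Lemma 6,
$$D_K-(1-2p)\Delta_K\le\frac{p^2}2-\int_{\Omega_-}\psi(\omega/2)+\int_{\Omega_+}\psi(u)\le\frac{p^2}2 .$$
Substituting $p=2\Delta_K$ gives the claim. ∎

*Proof that the whole region occurs.* Fix $y\in(0,1/4]$, and let $r_0\le1/2$ solve $r_0(1-r_0)=y$. For a rational $r=K/M\in[r_0,1/2]$, take $w=y/(1-r)\le r$ in Example 1. As $C\to\infty$, formula (4) gives
$$(\Delta_K,D_K)\to\big(y,\ w(1-w)r\big).$$
The second coordinate is continuous in $r$. It equals $\varphi(y)$ at $r=r_0$ and $y-2y^2$ at $r=1/2$. The closure therefore contains the entire segment between these values. Letting $y\downarrow0$ gives the origin. ∎

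## 6 Quantifying the Usefulness of Larger Batches

### 6.1 A Sharp Bound on the Shortfall

Theorem 2 describes batches of two inputs. The next theorem covers all batch sizes.

**Theorem 7.** *There is an absolute constant $c$ such that the following statements hold for all $n\ge1$ and $K\ge1$.*

*(a) For every $C>K$ and every distribution, $\ 0\le\Delta_K-\Delta_K^{(n)}\le2\sqrt{\Delta_K/n}$.*

*(b) For every $C>K$ and every distribution,*
$$\Delta_K-\Delta_K^{(n)}\le\sqrt{\frac{\Delta_K}{2\pi n}}+\frac cn .$$

*(c) For every $y\in(0,1/4)$, the supremum of $\Delta_K-\Delta_K^{(n)}$, over all $C$ and all distributions with $\Delta_K=y$, is at least $\sqrt{y/(2\pi n)}-c/n$.*

By (a), a batch of size $4/(\epsilon^2\Delta_K)$ retains a fraction $1-\epsilon$ of the gain. By (b) and (c), the size needed in the worst case is $(1+o(1))/(2\pi\epsilon^2\Delta_K)$ as $\epsilon\to0$. Part (a) also gives
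$$\Delta_K^{(n)}\le\Delta_K\le2\Delta_K^{(n)}+4/n .$$
Thus the square root forced by Proposition 4 disappears once $n$ is a large enough multiple of $1/\Delta_K$.

### 6.2 Proof of the Explicit Bound

We need a version of the variance bound that is controlled by the smaller of the two one-sided means.

**Lemma 8.** *Let $Z$ take values in $[-\beta,1-\beta]$, where $0\le\beta\le1$. Then*
$$\mathbb E(\bar Z)^+\ \mathbb E(\bar Z)^-\le\frac2n\min(\mathbb EZ^+,\mathbb EZ^-).$$

*Proof.* Write $a=\mathbb EZ^+$, $b=\mathbb EZ^-$, $A=\mathbb E(\bar Z)^+$ and $B=\mathbb E(\bar Z)^-$. By symmetry we may assume $a\le b$. Then $A\le a$, $B\le b\le\beta$, and $\operatorname{Var}Z\le(1-\beta)a+\beta b\le b$.

If $nb\le2$, then $AB\le ab\le2a/n$. If $b\le8a$, then
$$4AB=(\mathbb E|\bar Z|)^2-(\mathbb E\bar Z)^2\le\operatorname{Var}\bar Z\le8a/n .$$

It remains to treat $q:=nb>2$ and $b>8a$. By exchangeability and independence,
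$$A=\mathbb E[Z_1\mathbf 1_{\bar Z>0}]\le a\,\mathbb P[Z_2+\dots+Z_n>b-1].$$
The sum has variance at most $q$. The level $b-1$ exceeds its mean by at least $n(b-a)-1\ge7q/8-1>0$. Cantelli's inequality gives
$$AB\le\frac an\cdot\frac{q^2}{q+(7q/8-1)^2}\le\frac{2a}n,$$
because $\frac{17}{32}q^2-\frac32q+2$ is always positive. ∎

*Proof of Theorem 7(a).* Let $\ell_t=\min(A_t,B_t)\ge0$, which vanishes for $t\ge1/K$. Since $B_t$ is nondecreasing, $\ell_r\ell_t\le B_rA_t\le A_tB_t$ for $r<t$. For $0<t<1/K$, Lemma 8 applied to $t(N_t-K)$ gives $tA_tB_t\le2\delta_t/n$. By Proposition 1,
$$\big(\Delta_K-\Delta_K^{(n)}\big)^2=2\int_0^{1/K}\!\!\int_0^t\ell_r\ell_t\,dr\,dt\le2\int_0^{1/K}tA_tB_t\,dt\le\frac{4\Delta_K}n .\qquad∎$$

### 6.3 Proof of the Sharp Constant

Let $Q$ be the standard normal upper tail. We use the nonuniform Berry–Esseen theorem of Nagaev (1965); see also Petrov (1975, Chapter V). It states that there is an absolute constant $c_0$ such that, for every centered $W$ with variance $\tau^2>0$ and finite third moment,
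$$\big|\mathbb P[\sqrt n\,\bar W>x\tau]-Q(x)\big|\le\frac{c_0\,\mathbb E|W|^3}{\sqrt n\,\tau^3(1+x)^3}\qquad(x\ge0). \tag{9}$$

**Lemma 9.** *Let $Z$ be bounded, with $\mu=\mathbb EZ\le0$, $\sigma^2=\mathbb EZ^2>0$ and $\rho=\mathbb E|Z|^3$. Then*
$$\mathbb E(\bar Z)^+\le\frac\sigma{\sqrt n}\int_{\sqrt n|\mu|/\sigma}^\infty\Big[Q(x)+\min\Big\{\frac1{1+x^2},\ \frac{64c_0\rho}{\sqrt n\,\sigma^3(1+x)^3}\Big\}\Big]dx .$$

*Proof.* Equality holds if the bracket is replaced by $P(x)=\mathbb P[\sqrt n(\bar Z-\mu)>x\sigma]$. Let $\tau^2=\operatorname{Var}Z\le\sigma^2$. We may assume $\tau>0$, since otherwise $P=0$. Cantelli's inequality gives $P(x)\le1/(1+x^2)$. Since $\mathbb E|Z-\mu|^3\le8\rho$, inequality (9) at the point $x\sigma/\tau$ gives
$$P(x)\le Q(x)+\frac{8c_0\rho}{\sqrt n\,(\tau+x\sigma)^3}.$$
On the range of integration, $\tau+x\sigma\ge\tau+|\mu|\ge\sigma$. Hence $\tau+x\sigma\ge(1+x)\sigma/2$, which proves the lemma. ∎

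We apply this lemma after truncating the counts at the optimal set size. By part (a), we may assume $m>0$. Then $\lambda<1/K$, because $s\lambda\le1$. For $t\in[0,1/K]$, define
$$Z_t=\begin{cases}e-(K-N_t)^+,&t<\lambda,\\ e-g,&t=\lambda,\\ (N_t-K)^+-g,&t>\lambda,\end{cases}$$
and put $\mu_t=\mathbb EZ_t$, $\sigma_t^2=\mathbb EZ_t^2$ and $\rho_t=\mathbb E|Z_t|^3$. The following properties are immediate from (2), (3) and $eg=0$.

* **(P1)** We have $Z_t\le N_t-K$ and $\mu_t\ge0$ for $t<\lambda$. Both inequalities are reversed for $t>\lambda$.
* **(P2)** The variable $Z_t$ is nonincreasing in $t$, and $Z_t^+\le e$, $Z_t^-\le g$. Moreover $Z_t^+=e$ for $t\le\lambda$, and $Z_t^-=g$ for $t\ge\lambda$. In particular $\sigma_t>0$.
* **(P3)** We have $\mu_\lambda=0$. For $t\ne\lambda$, we have $\delta_t+|\mu_t|=m$ and $Z_t^+\le N_t$.
* **(P4)** We have $-K\le Z_t\le1/t-K$ for positive $t\ge\lambda$, and $\lambda|Z_t|\le1$ for all $t$.

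As $t$ moves away from $\lambda$, the quantity $|\mu_t|$ does not decrease and $\sigma_t$ does not increase. For $x\ge0$, the set
$$I_x=\{t\in[0,1/K]:\ \sqrt n\,|\mu_t|\le x\sigma_t\}$$
is therefore an interval containing $\lambda$. It consists of the thresholds at which a fluctuation of size $x\sigma_t/\sqrt n$ can offset the mean. The next lemma controls the moments on this interval with no dependence on $C$.

**Lemma 10.** *Let $I=[T_0,T]\subset I_x$ contain $\lambda$. Then*
$$\int_I\sigma_t\,dt\le\sqrt{\Delta_K}+\frac{3x}{\sqrt n}.$$
*Moreover, $I$ can be partitioned into sets $I^1$ and $I^2$ such that*
$$\int_{I^1}\sigma_t\,dt\le\frac{1+\sqrt{2x}}{\sqrt n},\qquad\int_{I^2}\frac{\rho_t}{\sigma_t^2}\,dt\le2+3x .$$

*Proof.* We may assume $T>0$. By (P2), for $t\le T$,
$$\sigma_t^2-\sigma_T^2\le\mathbb E\big[(Z_t^+)^2-(Z_T^+)^2\big]\le2\,\mathbb E\big[(e-Z_T^+)Z_t^+\big].$$
For every input, $\int Z_t^+dt\le\int N_t\,dt=1$. Also $\mathbb E[e-Z_T^+]=|\mu_T|$. Therefore
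$$\int_0^T(\sigma_t^2-\sigma_T^2)^+dt\le2|\mu_T|. \tag{10}$$

Put $J=\int_I\sigma_t\,dt$ and $\zeta=x/\sqrt n$. The inequality $\sigma_t\le\sigma_T+(\sigma_t^2-\sigma_T^2)^+/(2\sigma_T)$ and (10) give
$$J\le|I|\sigma_T+\zeta .$$
By (P4), $T\sigma_T^2\le(1-TK)\mathbb EZ_T^++TK\,\mathbb EZ_T^-\le m$. Using (P3), we obtain
$$|I|^2\sigma_T^2\le|I|\,m=\int_I(\delta_t+|\mu_t|)\,dt\le\Delta_K+\zeta J .$$
Thus either $J\le\zeta$ or $J^2\le\Delta_K+3\zeta J$. In both cases $J\le\sqrt{\Delta_K}+3\zeta$.

For the partition, let $t_1=1/(\sqrt n\,\sigma_T)$, $I^1=\{t\in I:\lambda<t<t_1\}$ and $I^2=I\setminus I^1$. Cauchy–Schwarz and (10) give
$$\int_{I^1}\sigma_t\,dt\le t_1\sigma_T+\sqrt{2t_1|\mu_T|}\le\frac{1+\sqrt{2x}}{\sqrt n}.$$

By (P4), the part $[T_0,\lambda]$ of $I^2$ contributes at most $1$ to the integral of $\rho_t/\sigma_t^2$. On the rest of $I^2$ we have $Z_t^-=Z_T^-$, $\sigma_t\ge\sigma_T$ and $Z_t^+\le1/t_1$. Since $y^3-z^3\le\frac32y(y^2-z^2)$ for $y\ge z\ge0$,
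$$\rho_t\le\rho_T+\frac3{2t_1}(\sigma_t^2-\sigma_T^2).$$
Also $\rho_T\le\sigma_T^2/T$ by (P4). By (10), this part contributes at most $1+3|\mu_T|/(t_1\sigma_T^2)\le1+3x$. ∎

*Proof of Theorem 7(b).* Proposition 1 and (P1) give
$$\Delta_K-\Delta_K^{(n)}\le\int_0^\lambda\mathbb E(\bar Z_t)^-dt+\int_\lambda^{1/K}\mathbb E(\bar Z_t)^+dt .$$
Apply Lemma 9 to $-Z_t$ in the first integral and to $Z_t$ in the second. After exchanging the order of integration, the right side is at most
$$\frac1{\sqrt n}\int_0^\infty\!\!\int_{I_x}\Big[\sigma_tQ(x)+\min\Big\{\frac{\sigma_t}{1+x^2},\ \frac{64c_0\rho_t}{\sqrt n\,\sigma_t^2(1+x)^3}\Big\}\Big]dt\,dx .$$
For each $x$, exhaust $I_x$ by closed intervals containing $\lambda$ and apply Lemma 10. Use the first term of the minimum on $I^1$ and the second on $I^2$. This bounds the last display by
$$\sqrt{\frac{\Delta_K}n}\int_0^\infty Q(x)\,dx+\frac1n\int_0^\infty\Big[3xQ(x)+\frac{1+\sqrt{2x}}{1+x^2}+\frac{64c_0(2+3x)}{(1+x)^3}\Big]dx .$$
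The first integral equals $1/\sqrt{2\pi}$. The second equals $c:=\frac34+\frac{3\pi}2+160c_0$. ∎

*Proof of Theorem 7(c).* In Example 2, take $C$ so large that $\kappa\ge4y$, and set $w_1=w_2=2y/\kappa$. Then $\Delta_K=y$, $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2=\mathbb E|\varepsilon|^3=4y/\kappa$. Integrating (9) over $x\ge0$ gives
$$\mathbb E(\bar\varepsilon)^+\ge\sqrt{\frac{4y/\kappa}{2\pi n}}-\frac{c_0}{2n}.$$
By (5), the shortfall is at least $\sqrt{\kappa y/(2\pi n)}-c_0/(4n)$. Let $C\to\infty$, so that $\kappa\to1$. ∎

## 7 Consistent Estimation on a Finite Batch

The consistency theorem of Lorieul et al. (2021) uses a threshold computed from the true law of $X$. Their Algorithm 1, which is the one used in their experiments, instead keeps the $nK$ largest estimated probabilities in a test set of size $n$. Theorem 7 extends their guarantee to this algorithm.

Fix an estimator $\hat\eta$, conditioning on independent training data if necessary. Let $\hat{\mathcal E}_n$ be the expected error rate of the algorithm.

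**Corollary 11.** *For all $n$, all $K<C$ and all distributions,*
$$\hat{\mathcal E}_n-\mathcal E(\mathscr S_K^*)\le\mathbb E\|\eta-\hat\eta\|_1+\min\Big\{2\sqrt{\frac{\Delta_K}n},\ \sqrt{\frac{\Delta_K}{2\pi n}}+\frac cn\Big\}.$$
*In particular, if $\Delta_K>0$, $n>16/\Delta_K$ and $\mathbb E\|\eta-\hat\eta\|_1\le\Delta_K/2$, the algorithm has a strictly lower error rate than every top-$K$ classifier.*

*Proof.* We apply the exchange argument of Lorieul et al. (2021, Section 7.1) to the whole batch. Let $R$ and $\hat R$ be the sets of $nK$ pairs selected using $\eta$ and $\hat\eta$. The sum of $\hat\eta_k(X_i)$ over $\hat R$ is at least its sum over $R$. Hence
$$\sum_{(i,k)\in R}\eta_k(X_i)-\sum_{(i,k)\in\hat R}\eta_k(X_i)\le\sum_{(i,k)\in R\triangle\hat R}|\eta_k(X_i)-\hat\eta_k(X_i)| .$$
Dividing by $n$ and taking expectations gives $\hat{\mathcal E}_n-\mathcal E_n^*\le\mathbb E\|\eta-\hat\eta\|_1$. Since $\mathcal E_n^*-\mathcal E(\mathscr S_K^*)=\Delta_K-\Delta_K^{(n)}$, Theorem 7 gives the bound. Under the additional conditions, that bound is smaller than $\Delta_K$. ∎

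For example, suppose that $\hat\eta$ has excess negative log-likelihood $\mathrm{Reg}_{\log}$. Pinsker's inequality, Jensen's inequality and $\Delta_K\le1/4$ give
$$\hat{\mathcal E}_n-\mathcal E(\mathscr S_K^*)\le\sqrt{2\,\mathrm{Reg}_{\log}}+\frac1{\sqrt n}.$$
Consistency therefore holds whenever $\mathrm{Reg}_{\log}\to0$ and $n\to\infty$, however fast $K$ and $C$ grow. By Theorem 7(c), no rule limited to $nK$ labels per batch can improve the leading term $\sqrt{\Delta_K/(2\pi n)}$ in the worst case, even if it knows $\eta$. Denis and Hebiri (2017) obtain a term of order $C/\sqrt n$ for a different protocol, in which the threshold is calibrated on $n$ separate unlabeled inputs.

## 8 Conclusion and Future Work

We have determined the joint range of the adaptive gain and the total straddle strength. Straddle strength controls the gain from above as well as from below, with no dependence on the number of classes. It is also the two-input case of the batch gain, whose worst-case distance to the full gain we computed up to $O(1/n)$.

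Some finer questions remain. For each fixed $K$, Example 1 approaches the entire upper boundary in Theorem 2, and it approaches the lower boundary at the gains $(K/M)(1-K/M)$ with $M\ge2K$. We have not determined the full range when $K$ or $C$ is fixed. The constant $2$ in Theorem 7(a) has not been optimized, and the case $n=1$ shows that it cannot be lowered below $1/2$. Finally, it would be useful to know whether the bounds of Section 7 have an analogue when the threshold is calibrated on a separate sample.
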